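# Limits of Quasi-Concavity for Gaussian Multicast Channels with Several Relays

Claude

*Autonomous unpublished manuscript*

**Abstract**—With one relay, the cut-set (CS) and decode-forward (DF) rates of a real Gaussian multicast channel are quasi-concave in the signal-to-noise ratios (SNRs), and the DF rate is quasi-concave in the relay position. All three properties are shown to fail with two relays. The failure is quantified for $K$ full-duplex relays with non-negative channel gains and individual power constraints. When SNR vectors are averaged, the worst-case loss factor is exactly $\lfloor K/2\rfloor+1$ for the CS rate, $\Theta(K)$ for the capacity, and $\Theta(\log K)$ for DF with a fixed decoding order. When relay placements are averaged, with equal powers, no fading, and path-loss exponent $\alpha\ge2$, the factor for the same DF rate is $\Theta(K^{\alpha-2})$. For $\alpha=2$ this last loss is below 4.5 bits per channel use for any number of relays.

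## I. Introduction

A multicast relay channel (MRC) carries one message from a source to several destinations with the help of relays. For one relay and Gaussian noise, Thakur and Kramer [1] proved that the CS and DF rates are quasi-concave in the SNRs, and that the DF rate is quasi-concave in the relay position. We show that the restriction to one relay cannot be removed, and we determine how much of each result survives with $K$ relays.

Our measure is the worst-case factor by which the rate at an average of parameter vectors falls below the smallest rate at those vectors. Quasi-concavity means that this factor is one. For real, non-negative gains and individual power constraints, we obtain the following.

| Rate | Averaged parameters | Loss factor |
|---|---|---|
| CS | SNRs | $\lfloor K/2\rfloor+1$ |
| DF, fixed order | SNRs | $\Theta(\log K)$ |
| Capacity | SNRs | $\Theta(K)$ |
| DF, fixed order | Relay positions (equal powers, no fading, fixed $\alpha\ge2$) | $\Theta(K^{\alpha-2})$ |

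DF with several relays was developed in [2], [3]. Power allocation was studied in [4], and relay placement on a line in [5], where the multi-relay results assume a sum-power constraint and exponential path loss. Quantize-forward (QF) strategies approach the CS rate within an additive gap that depends only on the number of nodes [6], [7]. The capacity is also within a factor $2d(d+1)$ of the CS rate for maximum degree $d$ [6], and better factors are known for diamond networks [8]. We know of no earlier estimates of the loss factors above. Our main borrowed tools are a factorization of the triangular all-ones matrix [9], [10] and Boole's identity for the Hilbert transform [11].

Section II defines the rates and loss factors. Section III treats averages of SNRs, and Section IV treats averages of relay positions. Section V gives DF counterexamples with two relays, and Section VI lists what remains open. The Appendix proves two auxiliary lemmas.

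## II. Model and Information Rates

### A. Model

The source is node $0$, the relays are nodes $1,\dots,K$, and the destinations are nodes $K+1,\dots,K+N$. The relays are full-duplex and strictly causal. Node $k\ge1$ receives

$$Y_k=\sum_{0\le l\le K,\ l\ne k}a_{lk}X_l+Z_k,\qquad a_{lk}=\sqrt{S_{lk}}\ge0,$$

where the $Z_k$ are independent standard Gaussian variables. Each input has average block power at most one, so the transmit powers are absorbed in the SNR vector $\mathbf S=(S_{lk})$. The multicast capacity is $C(\mathbf S)$.

Logarithms are natural and $\mathsf C(x)=\frac12\log(1+x)$. By concavity,

$$\mathsf C(\lambda x)\ge\lambda\,\mathsf C(x),\qquad 0\le\lambda\le1.\tag{1}$$

### B. Information Rates

*CS rate.* A cut consists of a set $\Omega\subseteq\{0,\dots,K\}$ containing $0$ and a destination $j$. Let $\Omega^c$ be the set of relays outside $\Omega$, and let $\mathbf A_{\Omega,j}$ be the matrix of gains from $\Omega$ to $\Omega^c\cup\{j\}$. Then $C\le R_{CS}$, where

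$$R_{CS}(\mathbf S)=\max_{\mathbf Q}\min_{\Omega,j}\ \tfrac12\log\det\left(\mathbf I+\mathbf A_{\Omega,j}\mathbf Q_\Omega\mathbf A_{\Omega,j}^T\right).\tag{2}$$

Here $\mathbf Q$ is the covariance matrix of a zero-mean Gaussian input, with diagonal entries at most one. The matrix $\mathbf Q_\Omega$ is the conditional covariance of $X_\Omega$ given $X_{\Omega^c}$.

*DF rate.* All relays decode, in the order $1,\dots,K$. Receiver $k$ thus has $n_k=\min(k,K+1)$ predecessors. A *split* is an array $\beta=(\beta_{li})_{0\le l\le i\le K}$ of non-negative numbers with $\sum_i\beta_{li}\le1$ for every $l$. Node $l$ spends power $\beta_{li}$ on the codeword of level $i$, which nodes $0,\dots,i$ send coherently. Define

$$f_k(\beta,\mathbf S)=\sum_{i=0}^{n_k-1}\Big(\sum_{l=0}^{i}a_{lk}\sqrt{\beta_{li}}\Big)^2,\qquad \Gamma(\mathbf S)=\max_\beta\min_{k\ge1}f_k(\beta,\mathbf S).\tag{3}$$

The rate $R_{DF}=\mathsf C(\Gamma)$ is achievable [2], [3]. Destinations do not transmit, so the same encoding serves all of them. For $K=1$ and $\beta_{01}=\rho^2$, this is the DF rate of [1].

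Expanding the squares in (3) gives a non-negative combination of geometric means. Hence $f_k$ is concave, non-decreasing, and homogeneous of degree one in $\beta$, and likewise in $\mathbf S$.

### C. Loss Factors

The *loss factor* of a rate $R(\mathbf x)$ is the least $\Lambda$ such that

$$R\Big(\sum_\omega p_\omega\mathbf x^\omega\Big)\ge\frac1\Lambda\min_\omega R(\mathbf x^\omega)\tag{4}$$

for all finite convex combinations and all $N$. For $\mathbf x=\mathbf S$, we denote the factors of $R_{CS}$, $R_{DF}$, and $C$ by $\Lambda_{CS}(K)$, $\Lambda_{DF}(K)$, and $\Lambda_C(K)$. We write $\bar{\mathbf S}=\sum_\omega p_\omega\mathbf S^\omega$ and $\bar a_{lk}=\bar S_{lk}^{1/2}$.

Maximizing over a convex set preserves quasi-concavity. Theorems 1 and 2 of [1], extended to zero SNRs by continuity, therefore give $\Lambda_{CS}(1)=\Lambda_{DF}(1)=1$. For the same reason, $\Lambda>1$ excludes joint quasi-concavity in $\mathbf x$ and the signaling parameters, whichever convex parametrization replaces $\rho^2$.

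For DF we may replace $R$ by $\Gamma$ in (4). One direction follows from (1), and the other by scaling all SNRs toward zero. Scaling them toward infinity shows that the worst additive DF loss is $\frac12\log\Lambda$.

## III. Loss of Quasi-Concavity in SNRs

### A. CS Rate

Put $m=\lfloor K/2\rfloor+1$ and define

$$b_k(\Omega)=\Big(\sum_{l\in\Omega}a_{lk}\Big)^2,\qquad B(\mathbf S)=\min_{\Omega,j}\sum_{k\in\Omega^c\cup\{j\}}b_k(\Omega).$$

Each $b_k(\Omega)$ is a sum of geometric means of SNRs, so $B$ is concave in $\mathbf S$.

**Lemma 1.** We have $R_{CS}\le m\,\mathsf C(B/m)$. If $K\ge2$, then also $R_{CS}\ge\mathsf C(B/m)$.

*Proof:* The matrix $\mathbf M=\mathbf A_{\Omega,j}\mathbf Q_\Omega\mathbf A_{\Omega,j}^T$ has rank at most $\min(|\Omega|,K+2-|\Omega|)\le m$. Its eigenvalues are non-negative, so

$$\mathsf C(\operatorname{tr}\mathbf M)\le\tfrac12\log\det(\mathbf I+\mathbf M)\le m\,\mathsf C(\operatorname{tr}\mathbf M/m).\tag{5}$$

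All entries of $\mathbf Q_\Omega$ are at most one. Thus $\operatorname{tr}\mathbf M\le\sum_k b_k(\Omega)$, which proves the first claim.

For the second claim, let $\mathbf c=(1,\frac12,\dots,\frac12)^T$ and choose

$$\mathbf Q=\frac1m\Big(2\mathbf c\mathbf c^T+\frac K2\operatorname{diag}(0,1,\dots,1)\Big).$$

The diagonal entries are $2/m$ and $(K+1)/(2m)$, and both are at most one for $K\ge2$. The indicator vector of any $\Omega$ is $\mathbf 1_\Omega=\mathbf c+\mathbf e$, where $e_0=0$ and $e_l=\pm\frac12$ for $l\ge1$. Hence

$$\mathbf 1_\Omega\mathbf 1_\Omega^T\preceq2\mathbf c\mathbf c^T+2\mathbf e\mathbf e^T\preceq m\mathbf Q.$$

For a vector $\mathbf a$ indexed by $\Omega$, we minimize over vectors $\mathbf z$ indexed by $\Omega^c$ to get

$$\mathbf a^T\mathbf Q_\Omega\mathbf a=\min_{\mathbf z}\,(\mathbf a,\mathbf z)^T\mathbf Q\,(\mathbf a,\mathbf z)\ge\frac1m\Big(\sum_{l\in\Omega}a_l\Big)^2.$$

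Thus $\operatorname{tr}\mathbf M\ge B/m$ for every cut, and (5) applies. ∎

**Theorem 1.** $\Lambda_{CS}(K)=\lfloor K/2\rfloor+1$ for every $K\ge1$. For $K\ge2$, this factor is approached with $N=1$ at the midpoint of two SNR vectors that differ only on relay-to-relay links.

*Proof:* The case $K=1$ is due to [1], so let $K\ge2$. Lemma 1 and the concavity of $B$ give

$$R_{CS}(\bar{\mathbf S})\ge\min_\omega\mathsf C\big(B(\mathbf S^\omega)/m\big)\ge\frac1m\min_\omega R_{CS}(\mathbf S^\omega).$$

For the matching example, let $u_1$ be the source and $v_1$ the destination. Let $u_2,\dots,u_m,v_2,\dots,v_m$ be distinct relays. Define $\mathbf S^\pm$ as follows:

- for $i\ge2$, the links $u_1\to u_i$ and $v_i\to v_1$ have SNR $P^m$;
- for $i\ge2$, the link $u_i\to v_i$ has SNR $(1\pm1)P$;
- all other links $u_i\to v_{i'}$ have SNR $P$, and the remaining SNRs are zero.

Take $\mathbf Q=\mathbf I$. A cut that is crossed by a link of SNR $P^m$ has value at least $\mathsf C(P^m)$. Any other cut separates all the $u_i$ from all the $v_i$. Apart from a possible zero row or column, its gain matrix is

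$$\sqrt P\,\big(\mathbf J+\delta\operatorname{diag}(0,1,\dots,1)\big),\qquad\delta\in\{-1,\sqrt2-1\},$$

where $\mathbf J$ is the $m\times m$ all-ones matrix. The determinant is $P^{m/2}\delta^{m-1}\ne0$. Therefore $R_{CS}(\mathbf S^\pm)\ge\frac m2\log P-O(1)$ as $P\to\infty$.

At the midpoint the gain matrix is $\sqrt P\,\mathbf J$, which has rank one. So $R_{CS}(\bar{\mathbf S})\le\mathsf C(m^3P)=\frac12\log P+O(1)$. ∎

### B. DF Rate

The DF rate is monotone in the SNRs, so it cannot suffer from a drop in rank. We instead average line networks whose gains decay exponentially on different length scales. Each network needs coherent transmission on its own scale, and no split serves all scales well. Let

$$\sigma(\Delta)=\sum_{j\in\mathbb Z}\operatorname{sech}(j\Delta).$$

**Lemma 2.** Let $N=1$, $M\ge1$, and $\Delta\ge1$. There are $M$ SNR vectors with $\Gamma(\mathbf S^\omega)\ge1$ whose uniform average satisfies

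$$\Gamma(\bar{\mathbf S})\le\frac1M\Big(\sigma(\Delta)+\frac{e^{M\Delta}}{\sqrt K}\Big)^2.\tag{6}$$

*Proof:* For $\omega=1,\dots,M$, put

$$x_\omega=\tanh(\omega\Delta),\qquad u_\omega(d)=\sqrt{1-x_\omega^2}\;x_\omega^d,\quad d=0,1,\dots$$

Summing a geometric series gives $\langle u_\omega,u_{\omega'}\rangle=\operatorname{sech}((\omega-\omega')\Delta)$. Network $\omega$ has the gains

$$a^\omega_{0k}=\sqrt2\,x_\omega^{k-1},\qquad a^\omega_{lk}=(1-x_\omega^2)\,x_\omega^{k-1-l}\quad(1\le l<k)$$

for $1\le k\le K+1$, and no other links. Observe that

$$a^\omega_{lk}=u_\omega(k-1-i)\,u_\omega(i-l)\qquad\text{for }1\le l\le i<k.\tag{7}$$

First fix $\omega$ and drop it from the notation. Use the split

$$\beta_{00}=\tfrac12,\qquad \beta_{0i}=\tfrac12u(i)^2\quad(i\ge1),\qquad \beta_{li}=u(i-l)^2\quad(l\ge1).$$

At receiver $k$, level $0$ has amplitude $x^{k-1}$. At a level $1\le i<k$, the relays contribute $u(k-1-i)(1-x^{2i})$ by (7), and the source contributes $u(k-1-i)x^{2i}$. Hence

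$$f_k=x^{2(k-1)}+\sum_{d=0}^{k-2}u(d)^2=1.$$

Now consider the average network and an arbitrary split. The operator $\mathbf H=\sum_\omega u_\omega u_\omega^T$ has the same norm as the Gram matrix of the $u_\omega$. The row sums of that matrix are at most $\sigma(\Delta)$, so $\|\mathbf H\|\le\sigma(\Delta)$. By (7),

$$\bar a_{lk}\le\frac1{\sqrt M}\sum_\omega a^\omega_{lk}=\frac{H_{k-1-i,\,i-l}}{\sqrt M}\qquad\text{for }1\le l\le i<k.$$

Applying the norm bound at each level $i$, the relay contributions satisfy

$$\sum_{i=1}^K\sum_{k>i}\Big(\sum_{l=1}^i\bar a_{lk}\sqrt{\beta_{li}}\Big)^2\le\frac{\sigma(\Delta)^2}M\sum_{i=1}^K\sum_{l=1}^i\beta_{li}\le\frac{\sigma(\Delta)^2K}M.$$

The source contributions satisfy

$$\sum_{i=0}^K\sum_{k>i}\bar S_{0k}\beta_{0i}\le\sum_k\bar S_{0k}\le\frac2M\sum_{\omega=1}^M\cosh^2(\omega\Delta)\le\frac{e^{2M\Delta}}M,$$

where we used $2\cosh^2y\le\frac23e^{2y}$ for $y\ge1$. Minkowski's inequality over the pairs $(i,k)$ yields

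$$\sum_{k=1}^{K+1} f_k(\beta,\bar{\mathbf S})\le\frac1M\big(\sigma(\Delta)\sqrt K+e^{M\Delta}\big)^2.$$

The left side is at least $K\min_kf_k$, and (6) follows. ∎

**Theorem 2.** For DF with a fixed decoding order,

$$\Lambda_{DF}(K)\le1+\frac{1+\log K}{\pi}$$

for all $K\ge1$, and $\Lambda_{DF}(K)\ge\frac19\log K$ for all sufficiently large $K$.

*Proof:* For the lower bound, use Lemma 2 with $\Delta=3$ and $M=\lfloor(\log K-\log\log K)/6\rfloor$. Then $e^{M\Delta}/\sqrt K\to0$. Since $\sigma(3)<1.21$, we have $6\sigma(3)^2<9$, which gives the claim.

For the upper bound, apply Lemma 5 in Appendix A with all $K+1$ levels. It gives a number $\gamma_K\le1+(1+\log K)/\pi$ and a split $\beta^*$ such that, for all $k$,

$$\sum_{l<n_k}\bar a_{lk}\le\gamma_K\sqrt{f_k(\beta^*,\bar{\mathbf S})}.\tag{8}$$

We may assume that $t=\min_\omega\Gamma(\mathbf S^\omega)$ is positive. Let $\beta^\omega$ be optimal for $\mathbf S^\omega$, write $\mathrm E$ for averaging with the weights $p_\omega$, and put $\bar\beta=\mathrm E[\beta^\omega]$.

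Fix a receiver $k$. For $l<n_k$, let $\mathbf v_l^\omega=(\sqrt{\beta^\omega_{li}})_{i<n_k}$, with zero entries for $i<l$. These vectors have norm at most one, and

$$f_k(\beta^\omega,\mathbf S)=\Big\|\sum_l a_{lk}\mathbf v_l^\omega\Big\|^2\quad\text{for every }\mathbf S.$$

Let $\mathbf w^\omega$ be the unit vector in the direction of $\sum_l a^\omega_{lk}\mathbf v_l^\omega$, and put $\mu_l^\omega=\langle\mathbf v_l^\omega,\mathbf w^\omega\rangle\in[0,1]$. The Cauchy–Schwarz inequality in $\omega$ and the bound $\mu^2\le\mu$ give

$$\sqrt t\le\sum_l\mathrm E[a^\omega_{lk}\mu_l^\omega]\le\sum_l\bar a_{lk}\sqrt{\mathrm E[\mu_l^\omega]}.$$

It follows that

$$\begin{aligned}
t&\overset{(a)}\le\Big(\sum_l\bar a_{lk}\Big)\,\mathrm E\Big[\sum_l\bar a_{lk}\mu_l^\omega\Big]\\
&\overset{(b)}\le\gamma_K\sqrt{f_k(\beta^*,\bar{\mathbf S})}\ \mathrm E\Big[\sqrt{f_k(\beta^\omega,\bar{\mathbf S})}\Big]\\
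&\overset{(c)}\le\gamma_K\sqrt{f_k(\beta^*,\bar{\mathbf S})\,f_k(\bar\beta,\bar{\mathbf S})}\\
&\overset{(d)}\le\gamma_K\,f_k\big(\tfrac12(\beta^*+\bar\beta),\bar{\mathbf S}\big).
\end{aligned}$$

Step (a) is Cauchy–Schwarz in $l$, and (b) uses (8) and $\|\mathbf w^\omega\|=1$. Step (c) uses concavity, and (d) uses the arithmetic-geometric mean inequality and concavity. The final split does not depend on $k$, so $\Gamma(\bar{\mathbf S})\ge t/\gamma_K$. ∎

The worst additive DF loss is therefore $\frac12\log\log K+O(1)$. If the number of averaged networks is fixed, the limiting factor can be found exactly.

**Corollary 1.** If (4) is restricted to combinations of $M$ SNR vectors, then the DF loss factor is at most $M$ and tends to $M$ as $K\to\infty$.

*Proof:* Some weight is at least $1/M$, so $\bar{\mathbf S}\ge\mathbf S^\omega/M$ entrywise for some $\omega$. This gives the upper bound. For the limit, let $K\to\infty$ and then $\Delta\to\infty$ in (6). ∎

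### C. Capacity

To bound $\Lambda_C$, we let the decoding order and the set of active relays depend on the channel.

**Lemma 3.** $C\ge\mathsf C\big(B/(100K)\big)\ge R_{CS}/(100K)$.

*Proof:* The second inequality follows from Lemma 1 and (1) with $\lambda=m/(100K)$.

For the first, assume $B>0$ and start with $\Omega=\{0\}$. Whenever there are $n\ge1$ relays outside $\Omega$ that each satisfy

$$b_k(\Omega)\ge\frac{B}{4\sqrt{nK}},$$

add them to $\Omega$ as one *stage* of size $n$. When this process stops, the $n$th largest $b_k(\Omega)$ with $k\in\Omega^c$ is below $B/(4\sqrt{nK})$ for every $n$. These values sum to at most $B/2$. By the definition of $B$, every destination $j$ then has $b_j(\Omega)\ge B/2$.

Silence the relays in $\Omega^c$, and number the others in the order in which they were added. Assign a stage to class $h\ge0$ if its size satisfies $2^{-h-1}K<n\le2^{-h}K$. Class $h$ has at most $2^{h+1}-1$ stages. A relay $k$ in this class has $b_k(\Omega')\ge2^{h/2}B/(4K)$, where $\Omega'$ is the set of nodes preceding its stage.

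For each non-empty class, apply Lemma 5 to these sets $\Omega'$. We obtain a split $\beta^h$ such that every relay $k$ of class $h$ has

$$f_k(\beta^h,\mathbf S)\ge\frac{2^{h/2}B}{4K(1+h/2)^2}.$$

Let $\beta'$ place all power on the last level, so that $f_j(\beta',\mathbf S)\ge B/2$ at each destination. Now put

$$\beta=\frac{\beta'}{50}+\sum_h\frac{2^{-h/2}(1+h/2)^2}{25}\,\beta^h.$$

This is a split, because $\sum_{h\ge0}2^{-h/2}(1+h/2)^2<24$. Monotonicity and homogeneity give $f_k(\beta,\mathbf S)\ge B/(100K)$ at all active relays and all destinations. ∎

**Theorem 3.** $\lfloor K/2\rfloor+1\le\Lambda_C(K)\le100K$ for every $K\ge1$.

*Proof:* Lemma 3 and the concavity of $B$ give

$$C(\bar{\mathbf S})\ge\min_\omega\mathsf C\Big(\frac{B(\mathbf S^\omega)}{100K}\Big)\ge\frac{\min_\omega C(\mathbf S^\omega)}{100K}.$$

The lower bound is trivial for $K=1$. For $K\ge2$, we use the result of [7] that noisy network coding achieves $R_{CS}$ minus a constant depending only on the number of nodes. The example of Theorem 1 thus has $C(\mathbf S^\pm)\ge\frac m2\log P-O(1)$, while $C(\bar{\mathbf S})\le\frac12\log P+O(1)$. ∎

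The same estimates hold for the noisy network coding rate, which is the multi-relay form of QF. The source-destination SNR is constant in the example, so the QF result [1, Theorem 3] also fails to extend to two relays.

### D. Low SNR

The example of Theorem 1 uses high SNR, whereas the numerical study in [1] concerns low SNR. A polynomial loss occurs there too. We use an idea from [8]: a few relays on the far side of a cut can predict a coherent signal sent by the others.

**Theorem 4.** Let $p\ge5$ be prime, $K=2p^3$, and $N=1$. There are SNR vectors $\mathbf S^\omega$ with uniform average $\bar{\mathbf S}$ such that, for all $\epsilon>0$,

$$C(\epsilon\mathbf S^\omega)\ge\mathsf C(\epsilon),\qquad R_{CS}(\epsilon\bar{\mathbf S})\le\frac{9\epsilon}{2p}.$$

Thus both $C$ and $R_{CS}$ lose a factor of at least $(K/2)^{1/3}/9$ in the limit $\epsilon\to0$.

*Proof:* Use two layers of relays, each indexed by $\mathbb F_p^3$. For $\omega\in\mathbb F_p^3$, define the set of first-layer relays

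$$\mathcal A_\omega=\{\omega+(z,z^2,z^3):z\in\mathbb F_p\}.$$

In network $\omega$, the source reaches each relay in $\mathcal A_\omega$ with SNR $1$. Each of these reaches second-layer relay $\omega$ with SNR $p^{-2}$, and that relay reaches the destination with SNR $1$. All other SNRs vanish. After scaling by $\epsilon$, DF with coherent transmission by $\mathcal A_\omega$ achieves $\mathsf C(\epsilon)$.

In the network $\epsilon\bar{\mathbf S}$, each first-layer relay hears the source with SNR $\epsilon/p^2$. Second-layer relay $\omega$ receives the signal $\sqrt{\epsilon/p^3}\,V_\omega$, where $V_\omega=p^{-1}\sum_{l\in\mathcal A_\omega}X_l$.

Fix $\mathbf Q$, and let $\Omega^c$ consist of the second layer and one set $\mathcal A_\eta$. Since $V_\eta$ is a function of $X_{\Omega^c}$, the matrix $\mathbf M$ of this cut satisfies

$$\operatorname{tr}\mathbf M\le\frac\epsilon p+\frac\epsilon{p^3}\sum_\omega\mathrm E[(V_\omega-V_\eta)^2].$$

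Weil's bound [12] states that $|\sum_{z\in\mathbb F_p}e^{2\pi i g(z)/p}|\le2\sqrt p$ for polynomials $g$ of degree one, two, or three. Hence the convolution $X\mapsto V$ multiplies every non-constant Fourier mode by a number of modulus at most $2/\sqrt p$. With $\bar V$ the mean of the $V_\omega$, Parseval's identity gives

$$\frac1{p^6}\sum_{\omega,\eta}\mathrm E[(V_\omega-V_\eta)^2]=\frac2{p^3}\sum_\omega\mathrm E[(V_\omega-\bar V)^2]\le\frac8p.$$

Some $\eta$ therefore has $\operatorname{tr}\mathbf M\le9\epsilon/p$. The claim follows from $\log\det(\mathbf I+\mathbf M)\le\operatorname{tr}\mathbf M$. ∎

## IV. Loss of Quasi-Concavity in Relay Positions

Now place node $k$ at a point $\mathbf r_k$ of a Euclidean space, and let

$$S_{lk}=P/D_{lk}^{\alpha},\qquad D_{lk}=\|\mathbf r_l-\mathbf r_k\|,\qquad\alpha\ge2.\tag{9}$$

This is the model of [1] with equal powers and unit fading gains.

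Let $\Lambda_{\rm pos}(K)$ be the DF loss factor for $\mathbf x=(\mathbf r_1,\dots,\mathbf r_K)$. The source and destinations stay fixed during averaging. We take the worst case over their positions, the dimension, and $P$. All placements in (4), including the average, are required to have distinct nodes.

The main step is to show that coherent DF carries a message only a bounded distance per relay.

**Lemma 4.** If $P=1$ and $\Gamma\ge1$ in model (9), then $D_{lk}\le11n_k$ for every receiver $k$ and every $l<n_k$.

*Proof:* After deleting other destinations if necessary, we may assume that $k=n_k=n$. Fix an optimal split. Project nodes $0,\dots,n$ onto the line through $\mathbf r_l$ and $\mathbf r_n$, obtaining $x_0,\dots,x_n$. Let $I_j$ be the smallest interval containing $x_0,\dots,x_j$. It suffices to show that $|I_n|\le11n$.

For $1\le j\le n$, the set $I_j\setminus I_{j-1}$ is empty or an interval. Remove from it the points at distance less than one from $I_{j-1}$. This removes a total length of at most $n$.

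Consider a remaining point $y\in I_j\setminus I_{j-1}$. The points $x_0,\dots,x_{j-1}$ all lie on one side of $y$, and $D_{qj}\ge|y-x_q|\ge1$ for $q<j$. Since $\alpha\ge2$, we get $a_{qj}\le1/|y-x_q|$. Therefore

$$1\le f_j\le\sum_{i<j}\Big(\sum_{q\le i}\frac{\sqrt{\beta_{qi}}}{y-x_q}\Big)^2\le\Big\|\sum_{q<n}\frac{\mathbf v_q}{y-x_q}\Big\|^2,$$

where $\mathbf v_q=(\sqrt{\beta_{qi}})_{i<n}$, with zero entries for $i<q$. The last expression does not depend on $j$. By Lemma 6 in Appendix B, the remaining points have total length at most $10n$. ∎

**Theorem 5.** In model (9), DF with a fixed decoding order satisfies

$$2^{-\alpha}(K+1)^{\alpha-2}\le\Lambda_{\rm pos}(K)\le4\cdot11^{\alpha}(K+1)^{\alpha-2}.$$

*Proof:* Ratios of values of $\Gamma$ do not change when $P$ or the unit of length changes. For the upper bound we may thus take $P=1$ and $\min_\omega\Gamma(\mathbf x^\omega)=1$. Lemma 4 applies to each placement. Distances are convex in the positions, so the average placement also has $D_{lk}\le11n_k$ for $l<n_k$.

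At the average placement, use

$$\beta_{li}=(l+1)^2\Big(\frac1{(i+1)^2}-\frac1{(i+2)^2}\Big),\qquad l\le i\le K.$$

The sum over $i$ telescopes to at most one. Moreover, $(\sum_{l\le i}\sqrt{\beta_{li}})^2=(2i+3)/4$. Every receiver therefore has

$$f_k\ge(11n_k)^{-\alpha}\sum_{i<n_k}\frac{2i+3}4\ge\frac{n_k^{2-\alpha}}{4\cdot11^\alpha}\ge\frac{(K+1)^{2-\alpha}}{4\cdot11^\alpha}.$$

For the lower bound, work on a line with the source at $0$ and one destination at $m=\lfloor K/2\rfloor+1$. The first placement puts relays $1,2,3,4,\dots$ at $1,-1,2,-2,\dots$. The second reflects these relay positions about the source. In both, every receiver has a predecessor within distance one. The split $\beta_{ll}=1$ thus gives $\Gamma\ge P$.

At the midpoint all relays are at $0$, so the destination has $f_{K+1}\le(K+1)^2P/m^\alpha$. An arbitrarily small perturbation separates all coinciding nodes and changes these bounds arbitrarily little. Finally, $m\ge(K+1)/2$. ∎

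**Corollary 2.** In model (9) with $\alpha=2$, the DF rate at an average of placements is less than 4.5 bits below the smallest DF rate of those placements, for all $K$ and $N$.

*Proof:* Theorem 5 gives $\Lambda_{\rm pos}(K)\le484$, and $\frac12\log_2484<4.5$. ∎

## V. DF Examples with Two Relays

The growth laws above do not say when DF first ceases to be quasi-concave. This section shows that two relays suffice.

### A. Averaging SNRs

Let node $3$ be the only destination. Consider two networks whose non-zero SNRs are

$$S_{01}=S_{12}=S_{23}=1\qquad\text{and}\qquad S_{01}=S_{02}=1,\quad S_{13}=S_{23}=\tfrac14.$$

Both have $\Gamma=1$. For the first, use $\beta_{00}=\beta_{11}=\beta_{22}=1$. For the second, use $\beta_{00}=\beta_{12}=\beta_{22}=1$.

At the midpoint, $f_1\ge1$ forces $\beta_{00}=1$. Then $f_2=(1+\beta_{11})/2\ge1$ forces $\beta_{11}=1$. This leaves $f_3\le\frac18+\frac58<1$, so $\Lambda_{DF}(2)>1$.

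### B. Moving One Relay

Take $P=1$ and $\alpha=2$ in (9), as in the numerical examples of [1]. Fix

$$\mathbf r_0=(0,0),\qquad\mathbf r_1=(1,0),\qquad\mathbf r_3=(2.18,-1.38),$$

and suppose that $\|\mathbf r_2\|\ge1$. The condition $f_1\ge1$ forces $\beta_{00}=1$. The condition $f_2\ge1$ then reads

$$\beta_{11}\ge b:=D_{12}^2\,(1-D_{02}^{-2}).$$

For $b\le1$, it follows that $\Gamma\ge1$ if and only if

$$G:=S_{03}+S_{13}+S_{23}+2\sqrt{(1-b)S_{13}S_{23}}\ge1.$$

Here $S_{03}=1/6.6568$ and $S_{13}=1/3.2968$. In the following table only the last column is rounded.

| $\mathbf r_2$ | $b$ | $1/S_{23}$ | $G$ |
|---|---|---|---|
| $(0.6,\,0.8)$ | $0$ | $7.2488$ | $1.0006$ |
| $(0.8,\,0.8)$ | $119/800$ | $6.6568$ | $0.9977$ |
| $(1,\,0.8)$ | $256/1025$ | $6.1448$ | $1.0012$ |

The DF rate is thus not quasi-concave even in $\mathbf r_2$ alone.

### C. Unequal Fading Gains

Theorem 5 has no analogue for arbitrary fading gains. Take $P=1$ and $\alpha=2$, with the source at $0$ and two destinations at $\pm1$ on a line. Multiply the SNRs of all links into the destinations by $\epsilon^2$, where $0<\epsilon<1$.

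Placing the relays at $\pm(1-\epsilon)$, in either order, gives $\Gamma\ge1$. At the midpoint of these two placements, each destination has $f_j\le9\epsilon^2$. After a small perturbation to separate the nodes, letting $\epsilon\to0$ shows that the loss factor is infinite.

## VI. Conclusions

The quasi-concavity of the CS and DF rates in the SNRs, and of the DF rate in the relay position, does not extend from one relay to two. For non-negative gains, the loss from averaging SNRs was found exactly for the CS rate (Theorem 1), and up to constant factors for fixed-order DF and the capacity (Theorems 2 and 3). The DF loss from averaging positions was found up to constants depending on $\alpha$, for equal powers and no fading (Theorem 5).

The best constant in Theorem 2 remains open; it lies between $1/9$ and $1/\pi$. The growth exponent of the CS loss at low SNR also remains open; Theorems 1 and 4 place it between $1/3$ and $1$.

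## Appendix

### A. A Split That Does Not Depend on the Gains

Let $c_j=4^{-j}\binom{2j}{j}$ be the Taylor coefficients of $(1-z)^{-1/2}$, and let $\gamma_L=\sum_{j=0}^Lc_j^2$ be the Landau constants. Squaring the series gives

$$\sum_{j=0}^dc_jc_{d-j}=1,\qquad d\ge0.\tag{10}$$

This is the square-root factorization of the triangular all-ones matrix, which is known from work on Schur multipliers and private counting [9], [10].

Wallis' inequality $c_j^2\le1/(\pi j)$ gives $\gamma_L\le1+\pi^{-1}\sum_{j=1}^L1/j$. For $L\le2^{h+1}-2$ with integer $h\ge0$, this harmonic sum is at most $3h/2$. Hence

$$\gamma_L\le1+\frac{1+\log L}\pi\quad(L\ge1),\qquad\gamma_L\le1+\frac h2\quad(L\le2^{h+1}-2).$$

**Lemma 5.** Let $0\le i_0<\dots<i_L\le K$ and $\Omega_j=\{0,\dots,i_j\}$. There is a split $\beta$ such that

$$f_k(\beta,\mathbf S)\ge b_k(\Omega_j)/\gamma_L^2$$

for all $\mathbf S$, all $0\le j\le L$, and all receivers $k>i_j$.

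*Proof:* For $l\le i_L$, let $g(l)$ be the least $j$ with $l\in\Omega_j$. Node $l$ places power $c_{q-g(l)}^2/\gamma_L$ on level $i_q$ for $g(l)\le q\le L$. All other powers are zero.

At receiver $k>i_q$, the amplitude of level $i_q$ is $y_q/\sqrt{\gamma_L}$, where $y_q=\sum_{l\in\Omega_q}c_{q-g(l)}a_{lk}$. By (10),

$$\sum_{q=0}^jc_{j-q}\,y_q=\sum_{l\in\Omega_j}a_{lk}.$$

Cauchy–Schwarz now gives $b_k(\Omega_j)\le\gamma_L\sum_{q\le j}y_q^2\le\gamma_L^2f_k(\beta,\mathbf S)$. ∎

### B. A Weak-Type Inequality

Boole's identity (see [11]) states the following. For real $x_q$, weights $w_q\ge0$, and $\tau>0$, each of the sets

$$\Big\{y:\sum_q\frac{w_q}{y-x_q}\ge\tau\Big\},\qquad\Big\{y:\sum_q\frac{w_q}{y-x_q}\le-\tau\Big\}$$

has length $\sum_qw_q/\tau$. A standard Gaussian randomization gives a vector version with an explicit constant.

**Lemma 6.** Let $x_0,\dots,x_{n-1}$ be real, and let $\mathbf v_0,\dots,\mathbf v_{n-1}$ be Euclidean vectors of norm at most one. Then the set

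$$\mathcal E=\Big\{y:\Big\|\sum_q\frac{\mathbf v_q}{y-x_q}\Big\|\ge1\Big\}$$

has length at most $10n$.

*Proof:* For weights of either sign, apply Boole's identity to their positive and negative parts with threshold $\tau/2$. The set where $\sum_qw_q/(y-x_q)\ge\tau$ then has length at most $2\sum_q|w_q|/\tau$.

Take $\tau=3/4$ and $w_q=\langle\mathbf g,\mathbf v_q\rangle$, where $\mathbf g$ is a standard Gaussian vector. For $y\in\mathcal E$, the sum is a centered Gaussian variable of variance at least one. It exceeds $3/4$ with probability greater than $0.22$. Also $\mathrm E|w_q|\le\sqrt{2/\pi}<0.8$. Fubini's theorem gives $0.22\,|\mathcal E|\le\frac83\cdot0.8\,n$, and so $|\mathcal E|\le10n$. ∎
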